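# Bounded Bracket Variation of Optimal Controls in State Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order condition of Páles and Zeidan for a strong local minimum uses only variations of time. We ask what it implies about the control itself. The data are assumed to be $C^2$ in time and state and the optimal control to be essentially bounded, while the control set is arbitrary and no normality is required. We prove that some Pontryagin multiplier has the following property on every interval where the state constraint is inactive. The Lie brackets of the vector fields used at successive instants, paired with the costate, have uniformly bounded absolute sums. The bound is linear in the costate and in the state dimension, and otherwise depends only on $C^2$ bounds for the dynamics. On these intervals the one-sided cluster values of the control therefore satisfy Goh's condition at every instant. For control-affine systems with controls in a ball, one-sided limits exist there whenever the Goh matrix is invertible. Examples show that the estimate does not follow from the maximum principle, that linear growth in the dimension is optimal, and that an active state constraint can destroy the estimate.

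**Key words:** Goh condition, Lie brackets, Regularity of optimal controls, Second-order conditions, State constraints, Time variations

## 1. Introduction

This paper concerns the problem

$$(\mathcal P)\qquad \text{Minimize } \ell(x(0),x(1)) \text{ subject to}$$

$$\dot x(t)=f(t,x(t),u(t))\quad\text{for a.e. } t\in[0,1],\tag{1.1}$$

$$b(x(0),x(1))=0,\tag{1.2}$$

$$k(t,x(t))\in S\quad\text{for } t\in[0,1],\tag{1.3}$$

$$u(t)\in U\quad\text{for a.e. } t\in[0,1].\tag{1.4}$$

The state takes values in $\mathbb R^n$, the set $S\subset\mathbb R^\kappa$ is closed and convex with nonempty interior, and nothing is assumed about $U\subset\mathbb R^m$. An admissible process $(\hat x,\hat u)$ is a *strong local minimum* if it is optimal among the admissible processes whose states are uniformly close to $\hat x$.

Páles and Zeidan [14, 15] derived a second-order necessary condition for such a minimum from the time transformation of Dubovitskii and Milyutin [11]. Their critical directions change only the clock by which $\hat u$ is run, so the condition makes sense however irregular $\hat u$ may be. Does it, in turn, limit this irregularity?

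Regularity in the usual sense cannot be expected, since any measurable scalar control can be time-optimal for a suitable smooth system [16]. Nevertheless, one kind of variation is always bounded. Put $F_u(t,x):=(1,f(t,x,u))$. We show that, for the costate $p$ of a suitable multiplier,

$$\sum_{j=1}^N\Big|\,p(t_{j-1})\,[F_{\hat u(t_{j-1})},F_{\hat u(t_j)}]\big(t_{j-1},\hat x(t_{j-1})\big)\Big|\leqslant Kn\sup|p|\tag{1.5}$$

whenever $t_0<\dots<t_N$ are Lebesgue points of $\hat u$ in an interval on which (1.3) is inactive. Here $\hat u$ is essentially bounded, the data are $C^2$ in $(t,x)$, and $K$ depends only on $C^2$ bounds for $f$. Thus an optimal control can oscillate without limit only between vector fields whose bracket is nearly invisible to the costate.

The closest earlier work is that of Agrachev and Gamkrelidze [4, 5], who wrote the second variation as a symplectic area and related its index to monotone curves of Lagrangian subspaces. In [4, 8], time variations are used to bound the number of switchings of bang-bang controls under nondegeneracy conditions on brackets. Agrachev and Beschastnyi [1] construct Jacobi curves and prove index formulas when $U$ is a finite union of manifolds. Agrachev and Motta [6] treat extremals made of finitely many regular arcs. To our knowledge, an a priori estimate such as (1.5), for measurable controls and arbitrary control sets, has not been given. It yields a form of Goh's condition [12] that holds at every instant of these intervals and needs no interior control values.

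We apply (1.5) to control-affine systems with controls in a ball. Agrachev and Biolo [2, 3] determined the local structure of time-optimal controls for these systems outside a borderline case, in which a singular control value lies on the sphere. For two inputs that case is discussed in [2, 13], and generic systems with an even number of inputs are studied in [10]. Our conclusion, the existence of one-sided limits, is weaker than the piecewise smoothness obtained in [3]. However, it covers the borderline case whenever the singular value is unique, for any number of inputs and without genericity. In that case the conclusion is false for extremals that are not optimal.

Section 2 fixes the notation and recalls the part of [14] that we use. The estimate and its consequences are proved in Section 3. Section 4 contains the examples.

## 2. Notations and Terminology

Write $z=(t,x)$ and $\hat z(t)=(t,\hat x(t))$. A hat over a function indicates evaluation along $(\hat x,\hat u)$. Norms are Euclidean norms and the corresponding operator norms. We assume throughout:

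(H1) $f$, $f_z$ and $f_{zz}$ are continuous on $\mathbb R^{1+n}\times\mathbb R^m$;

(H2) $k$ is $C^2$, and $\ell$ and $b$ are $C^2$ near $(\hat x(0),\hat x(1))$;

(H3) $\hat u$ is essentially bounded.

Let $M$ be a bound for $|F_u|$, $\|DF_u\|$ and $\|D^2F_u\|$ at the points $\hat z(t)$, for all $u$ in the essential range of $\hat u$. We take $\hat u(t)$ to be the Lebesgue value of $\hat u$ wherever this exists, and denote by $E$ the set of Lebesgue points at which $\hat u(t)\in U$. The set $E$ has full measure.

Let $\Psi(s,t)$ be the transition matrix of $\hat f_x$. Consider a triple $\nu=(\lambda,\beta,\mu)$ consisting of a number $\lambda\geqslant0$, a vector $\beta$, and an $\mathbb R^\kappa$-valued Borel measure $\mu$ on $[0,1]$. Its *costate* is the row vector function

$$p(t):=(\lambda\hat\ell_{x_1}+\beta^T\hat b_{x_1})\Psi(1,t)+\int_{]t,1]}d\mu^T(s)\,\hat k_x(s)\Psi(s,t).\tag{2.1}$$

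The triple is a *multiplier* if

$$p(0)+\mu(\{0\})^T\hat k_x(0)=-\lambda\hat\ell_{x_0}-\beta^T\hat b_{x_0},\tag{2.2}$$

$$\int_{[0,1]}(y-\hat k)^Td\mu\leqslant0\quad\text{for all continuous } y:[0,1]\to S,\tag{2.3}$$

$$p(t)\hat f(t)=\min_{u\in U}p(t)f(\hat z(t),u)\quad\text{for a.e. } t.\tag{2.4}$$

These are conditions (3.4)–(3.8) of [14], with the integral term absorbed into $p$. In particular, (2.3) says that $d\mu/d|\mu|$ is normal to $S$ at $\hat k(t)$ for $|\mu|$-a.e. $t$. The multipliers, including zero, form a convex cone $\Lambda$. Fix a ball in $S$ with center $y_0$ and radius $r_0>0$. Then

$$\int_{[0,1]}(\hat k-y_0)^Td\mu\geqslant r_0\,|\mu|([0,1])\qquad(\nu\in\Lambda).\tag{2.5}$$

A *free arc* is a component $J$ of the open set $\{t\in(0,1)\mid\hat k(t)\in\operatorname{int}S\}$. If there is no state constraint, the only free arc is $(0,1)$. On a free arc, $\mu$ vanishes and $\dot p=-p\hat f_x$. When a free arc is fixed, $p$ is understood at its endpoints as the limit from inside.

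With the convention $[F,G]=DG\,F-DF\,G$, the time component of $[F_u,F_{u'}]$ is zero. Hence we may define

$$B_t(u,u'):=p(t)[F_u,F_{u'}](\hat z(t))=p(t)\big(f_z(\hat z(t),u')F_u(\hat z(t))-f_z(\hat z(t),u)F_{u'}(\hat z(t))\big).$$

The *bracket variation* of $\hat u$ on an interval $J$ is

$$\operatorname{Br}_J(p):=\sup\Big\{\sum_{j=1}^N\big|B_{t_{j-1}}(\hat u(t_{j-1}),\hat u(t_j))\big|\ \Big|\ t_0<\dots<t_N\text{ in }J\cap E\Big\}.$$

For $v\in L^\infty(0,1)$, let $w=(\delta\theta,\delta x)$ solve

$$\dot w=D\hat F\,w+v\hat F,\qquad w(0)=0,\tag{2.6}$$

so that $v=\dot{\delta\theta}$. Set

$$\Omega_p(v):=\int_0^1\big(p\hat f_{zz}(w,w)+2v\,p\hat f_zw\big)\,dt.$$

For a free arc $J$, let $W_J$ be the space of those $v$ for which $w$ vanishes outside a compact subset of $J$. Denote by $\operatorname{ind}_J(p)$ the supremum of the dimensions of the subspaces of $W_J$ on which $\Omega_p$ is negative definite.

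We need the following case of [14, Theorem 3.1]; see also [15].

THEOREM 2.1. *Let $(\hat x,\hat u)$ be a strong local minimum. If $v$ is zero or a finite sum of elements of the spaces $W_J$, then $\Omega_p(v)\geqslant0$ for some nonzero multiplier.*

Indeed, the cited theorem gives, for every regular critical pair $w$, a nonzero multiplier with

$$(\lambda\hat\ell''+\beta^T\hat b'')(\delta x(0),\delta x(1))+\int\hat k''(w)^Td\mu+\Omega_p(v)\geqslant2\sup_{y\in V}\int y^Td\mu .$$

Here $V$ is the set of second-order admissible variations, at $\hat k$ in the direction $\hat k_zw$, of the set of continuous selections of $S$. In our case $w$ vanishes outside a compact subset of the union of the free arcs. Hence $w$ is critical, it is regular by (H1)–(H3), and the first two terms on the left are zero. Moreover, $\varepsilon(y_0-\hat k)\in V$ for every $\varepsilon>0$, so the right-hand side is nonnegative.

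## 3. Main Results

THEOREM 3.1. *Assume* (H1)–(H3), *and let $(\hat x,\hat u)$ be a strong local minimum for $(\mathcal P)$. Then there is a nonzero multiplier whose costate satisfies*

$$\operatorname{Br}_J(p)\leqslant Kn\sup_J|p|\qquad\text{for every free arc }J,\tag{3.1}$$

*where $K$ depends only on $M$.*

The same multiplier serves for all free arcs, even if there are infinitely many. Like the maximum principle, the theorem gives no information on an arc where $p$ vanishes.

*Proof.* The multiplier in Theorem 2.1 depends on the direction. We first replace this family by a single multiplier of bounded index, and then estimate the bracket variation by the index. The first step adapts a known argument on quadratic mappings (cf. [7, Chapter 20], [9]).

PROPOSITION 3.1. *There is a nonzero multiplier with one of the following properties:*

(i) *$B_t(\hat u(t),u)=0$ for all $t\in E$ and $u\in U$;*

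(ii) *$\operatorname{ind}_J(p)\leqslant n+1$ for every free arc $J$.*

*Proof.* Suppose first that $\Lambda$ contains both $\nu$ and $-\nu$ for some $\nu\neq0$. By (2.5), $\mu=0$. By (2.4) and continuity,

$$p(t)\big(f(\hat z(t),u)-f(\hat z(t),u')\big)=0\qquad(t\in[0,1],\ u,u'\in U).$$

At $t\in E$, the functions $\hat z$ and $p$ satisfy their differential equations. Differentiation gives $B_t(\hat u(t),u)=B_t(\hat u(t),u')$, and the choice $u'=\hat u(t)$ yields (i).

Assume now that $\Lambda$ contains no line, and put

$$\Lambda_1:=\Big\{\nu\in\Lambda\ \Big|\ \lambda+|\beta|+\int(\hat k-y_0)^Td\mu=1\Big\}.$$

By (2.5), this set is bounded, and every nonzero multiplier is a positive multiple of one of its elements. It is nonempty by Theorem 2.1.

It is also weak\* compact. The normalization, (2.2) and (2.3) pass to weak\* limits. If $\nu_j\to\nu$, pass to a subsequence along which $|\mu_j|$ converges. By (2.1), $p_j(t)\to p(t)$ except at the countably many atoms of the limit of $|\mu_j|$. Hence (2.4) passes to the limit too.

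Choose a point $t_J$ in each free arc. Since all the measures vanish on $J$, the linear map $\nu\mapsto p(t_J)$ is continuous on $\Lambda_1$. On $J$ we have $p(t)=p(t_J)\Psi(t_J,t)$. Therefore

$$\Omega_p(v)=p(t_J)Q_J(v)\qquad(v\in W_J),$$

where $Q_J:W_J\to\mathbb R^n$ is a quadratic map that does not depend on $\nu$.

Suppose that (ii) fails for every $\nu\in\Lambda_1$. By compactness, there are free arcs $J_1,\dots,J_q$, finite-dimensional subspaces $V_j\subset W_{J_j}$ and $\varepsilon>0$ with the following property. For each $\nu\in\Lambda_1$,

$$\Omega_p(v)\leqslant-\varepsilon\|v\|_{L^2}^2\quad\text{on an }(n+2)\text{-dimensional subspace of some }V_j.\tag{3.2}$$

Let $P(\nu):=(p(t_{J_j}))_{j\leqslant q}\in\mathbb R^{nq}$ and $Q(v_1+\dots+v_q):=(Q_{J_j}(v_j))_{j\leqslant q}$. Then $\Omega_p(v)=\langle P(\nu),Q(v)\rangle$ on $V_1\oplus\dots\oplus V_q$.

By (3.2), $P$ does not vanish on $\Lambda\setminus\{0\}$. Hence the convex cone $\mathcal C:=P(\Lambda)$ is closed. It contains no line, because $P(\nu)+P(\nu')=0$ implies $\nu+\nu'=0$. We can thus choose $e\in\mathbb R^{nq}$ with

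$$0<\langle P(\nu),e\rangle<\varepsilon\qquad(\nu\in\Lambda_1).$$

Let $\mathcal C^\circ$ be the negative polar cone of $\mathcal C$. Let $\bar v$ minimize

$$\varphi(v):=\tfrac12\operatorname{dist}^2(Q(v)+e,\mathcal C^\circ)$$

over the $L^2$ unit sphere of $V_1\oplus\dots\oplus V_q$. By Theorem 2.1, $Q(\bar v)+e\notin\mathcal C^\circ$. So the projection $\bar P$ of $Q(\bar v)+e$ onto $\mathcal C$ is a positive multiple of $P(\nu)$ for some $\nu\in\Lambda_1$.

Consider the subspace that (3.2) provides for this $\nu$. On it, the conditions $v\perp\bar v$ and $Q(\bar v,v)=0$, where $Q(\cdot,\cdot)$ is the associated bilinear map, amount to $n+1$ linear equations. Let $v$ be a unit solution. The vectors $v_s:=\sqrt{1-s}\,\bar v+\sqrt s\,v$ have unit norm and satisfy $Q(v_s)=(1-s)Q(\bar v)+sQ(v)$. The gradient of $\frac12\operatorname{dist}^2(\cdot,\mathcal C^\circ)$ is the projection onto $\mathcal C$, so

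$$\frac{d}{ds}\varphi(v_s)\Big|_{s=0+}=\langle\bar P,Q(v)+e\rangle-|\bar P|^2<0.$$

This contradicts the choice of $\bar v$. □

The second step rests on a finite-dimensional inequality. For $X,Y\in\mathbb C^d$, write $\omega(X,Y):=\operatorname{Im}X^*Y$. The inequality is a discrete relative of the comparison between length and Maslov index for monotone Lagrangian curves [5]. We prove it directly, by computing the argument of a determinant in two ways.

LEMMA 1. *Let $X_1,\dots,X_N\in\mathbb C^d$ have norm at most $1$. Let $V\subset\mathbb R^N$ be a subspace such that*

$$\sum_jc_jX_j=0\quad\text{and}\quad\sum_{j<l}c_jc_l\,\omega(X_j,X_l)\geqslant0\qquad\text{for all }c\in V.$$

*Then*

$$\sum_{l=2}^N|\omega(X_{l-1},X_l)|\leqslant\pi\operatorname{codim}V.$$

*Proof.* Let $\varepsilon>0$ and $\zeta:=\varepsilon^3+i\varepsilon^2$. Define a complex symmetric matrix $A$ by

$$A_{jl}=A_{lj}:=X_j^*X_l\quad(j<l),\qquad A_{ll}:=|X_l|^2+\zeta.$$

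For $c\in\mathbb C^N$,

$$\operatorname{Re}(c^*Ac)=\tfrac12\Big|\sum c_jX_j\Big|^2+\tfrac12\Big|\sum c_j\bar X_j\Big|^2+\varepsilon^3|c|^2.\tag{3.3}$$

Hence the leading principal minors $\Delta_l$ of $A$ are nonzero. Put $s_l:=\Delta_l/\Delta_{l-1}$, with $\Delta_0:=1$.

Fix $l$. There is a vector $c$ with $c_l=1$ and $c_j=0$ for $j>l$, such that $(Ac)_j=0$ for $j<l$ and $(Ac)_l=s_l$. Then $s_l=c^*Ac$. With $y:=\sum c_j\bar X_j$, formula (3.3) gives

$$\operatorname{Re}s_l\geqslant\tfrac12|y|^2+\varepsilon^3|c|^2>0.$$

In particular, $\arg s_l\in(-\pi/2,\pi/2)$. For $l\geqslant2$, rows $l$ and $l-1$ of $Ac$ read

$$s_l=y^TX_l+\zeta,\qquad 0=y^TX_{l-1}+2i\,\omega(X_{l-1},X_l)+\zeta c_{l-1}.$$

So both $|s_l|$ and $2|\omega(X_{l-1},X_l)|$ are at most $|y|+|\zeta||c|$. By the Cauchy–Schwarz inequality,

$$2|\omega(X_{l-1},X_l)|\,|s_l|\leqslant(|y|+|\zeta||c|)^2\leqslant(2+\varepsilon+\varepsilon^3)\operatorname{Re}s_l.$$

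Consequently,

$$\frac{2\,|\omega(X_{l-1},X_l)|}{2+\varepsilon+\varepsilon^3}\leqslant\cos(\arg s_l)\leqslant\frac\pi2-\arg s_l.\tag{3.4}$$

Let $\sigma_1,\dots,\sigma_N$ be the eigenvalues of the real symmetric matrix $\operatorname{Im}A$ relative to the positive definite matrix $\operatorname{Re}A$. Then

$$\sum_l\arg s_l=\sum_l\arctan\sigma_l.$$

To see this, replace $A$ by $\operatorname{Re}A+i\tau\operatorname{Im}A$, where $0\leqslant\tau\leqslant1$. The numbers $s_l$ keep positive real parts. Both sums are then continuous arguments of the determinant, and both vanish at $\tau=0$.

For $c\in V$ we have $c^T(\operatorname{Re}A)c=\varepsilon^3|c|^2$ and $c^T(\operatorname{Im}A)c\geqslant\varepsilon^2|c|^2$. By the min-max principle, at least $\dim V$ of the $\sigma_l$ are not smaller than $1/\varepsilon$. Therefore

$$\sum_l\Big(\frac\pi2-\arg s_l\Big)\leqslant\varepsilon\dim V+\pi\operatorname{codim}V.$$

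Combine this with (3.4) and let $\varepsilon\to0$. □

The next estimate does not use the optimality of $(\hat x,\hat u)$.

PROPOSITION 3.2. *There is a constant $K_0$, depending only on $M$, such that for every multiplier and every free arc $J$ with $\operatorname{ind}_J(p)<\infty$,*

$$\operatorname{Br}_J(p)\leqslant K_0\big(\operatorname{ind}_J(p)+2n+2\big)\sup_J|p|.$$

*Proof.* We may assume that $\sup_J|p|=1$. Let $\Phi$ be the fundamental matrix of $D\hat F$ with $\Phi(t_J)=I$, and introduce the symmetric matrix

$$R(t):=\int_{t_J}^t\Phi^T(p\hat f_{zz})\Phi\,ds.$$

For $t\in J$ and $u$ in the essential range of $\hat u$, put

$$\xi(t,u):=\Phi(t)^{-1}F_u(\hat z(t)),\qquad\eta(t,u):=\big(p(t)f_z(\hat z(t),u)\Phi(t)\big)^T-R(t)\xi(t,u),$$

and $X(t,u):=\xi(t,u)+i\eta(t,u)\in\mathbb C^{n+1}$. The norm of $X$ and its Lipschitz constant in $t$ are bounded by some $K_1$ that depends only on $M$. Since $R$ is symmetric,

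$$\omega(X(t,u),X(t,u'))=B_t(u,u').$$

Write $X(t)$, $\xi(t)$ and $\eta(t)$ for the values at $u=\hat u(t)$. It follows that

$$\big|\omega(X(s),X(t))-B_s(\hat u(s),\hat u(t))\big|\leqslant K_1^2|t-s|\qquad(s,t\in J\cap E).\tag{3.5}$$

Let $v$ have compact support in $J$. The solution of (2.6) is $w=\Phi\gamma$, where $\gamma(t):=\int_0^tv\xi\,ds$. Thus $v\in W_J$ exactly when $\int v\xi=0$. In that case, integration by parts gives

$$\Omega_p(v)=\int_J\big(\gamma^T\dot R\gamma+2v(\eta+R\xi)^T\gamma\big)dt=2\iint_{s<t}v(s)v(t)\,\xi(s)^T\eta(t)\,ds\,dt.$$

Because $\int v\xi=0$, the last expression is unchanged when $\xi(s)^T\eta(t)$ is replaced by $-\eta(s)^T\xi(t)$. Averaging the two versions, we obtain

$$\Omega_p(v)=\iint_{s<t}v(s)v(t)\,\omega(X(s),X(t))\,ds\,dt\qquad(v\in W_J).\tag{3.6}$$

Fix $t_1<\dots<t_N$ in $J\cap E$. These are Lebesgue points of $X$. For small $\varepsilon>0$, let $\chi_j$ be the indicator of $[t_j-\varepsilon,t_j+\varepsilon]$ divided by $2\varepsilon$, and consider $v=\sum c_j\chi_j$.

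The condition $\int vX=0$ imposes at most $2n+2$ real linear equations on $c$, and it implies $v\in W_J$. Hence there is a subspace $V_\varepsilon\subset\mathbb R^N$, of codimension at most $\operatorname{ind}_J(p)+2n+2$, on which $\int vX=0$ and the right-hand side of (3.6) is nonnegative.

As $\varepsilon\to0$, these two expressions converge to

$$\sum_jc_jX(t_j)\qquad\text{and}\qquad\sum_{j<l}c_jc_l\,\omega(X(t_j),X(t_l)),$$

uniformly for bounded $c$. The diagonal terms disappear because $\omega(X(t_j),X(t_j))=0$. A limit of the subspaces $V_\varepsilon$ along a subsequence therefore satisfies the hypotheses of Lemma 1 for the vectors $X(t_j)/K_1$. Using (3.5), we conclude that

$$\sum_{j=2}^N\big|B_{t_{j-1}}(\hat u(t_{j-1}),\hat u(t_j))\big|\leqslant\pi K_1^2\big(\operatorname{ind}_J(p)+2n+2\big)+K_1^2 .\qquad\square$$

In case (i) of Proposition 3.1, the bracket variation is zero. In case (ii), Proposition 3.2 gives (3.1) with $K=6K_0$. This completes the proof of Theorem 3.1. □

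For the rest of this section, $(\hat x,\hat u)$ is a strong local minimum, $p$ is the costate given by Theorem 3.1, and $J$ is a free arc. Let $\operatorname{Cl}^+(t)$ and $\operatorname{Cl}^-(t)$ be the sets of cluster values of $\hat u(s)$ as $s\in J\cap E$ tends to $t$ from the right and from the left, respectively.

COROLLARY 3.1. *For every $t\in\bar J$,*

$$B_t(u,u')=0\quad\text{whenever }u,u'\in\operatorname{Cl}^+(t)\text{ or }u,u'\in\operatorname{Cl}^-(t).\tag{3.7}$$

*Furthermore,*

$$\sum_{t\in J}\max\big\{|B_t(u,u')|\ \big|\ u\in\operatorname{Cl}^-(t),\ u'\in\operatorname{Cl}^+(t)\big\}\leqslant Kn\sup_J|p|.\tag{3.8}$$

*Proof.* If $u$ and $u'$ are cluster values on the same side of $t$, choose $N+1$ successive points near $t$ at which $\hat u$ is alternately close to $u$ and to $u'$. This gives $N|B_t(u,u')|\leqslant\operatorname{Br}_J(p)$ for every $N$, and (3.7) follows. For (3.8), take finitely many instants $t$ and choose one suitable point on each side of each of them. □

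The values $u$ and $u'$ in (3.7) may be approached only on sets of density zero at $t$.

COROLLARY 3.2. *Let $U$ be finite, let $I\subset J$ be an open interval, and let $\gamma>0$. Suppose that $|B_t(u,u')|\geqslant\gamma$ whenever $t\in I$ and $u\neq u'$ both minimize $p(t)f(\hat z(t),\cdot)$ over $U$. Then $\hat u$ is piecewise constant on $I$, up to a null set, with at most $Kn\gamma^{-1}\sup_J|p|$ switchings.*

*Proof.* Cluster values are minimizers, by (2.4). By (3.7), each one-sided cluster set is a singleton. Since $U$ is finite, $\hat u$ is constant on a one-sided neighborhood of each side of each $t\in I$. Now apply (3.8). □

We turn to control-affine systems,

$$f(z,u)=f_0(z)+\sum_{j=1}^mu_jf_j(z).$$

Put $F_0:=(1,f_0)$ and $F_j:=(0,f_j)$. Along $\hat z$, define the switching vector $h$, the vector $g$ and the skew-symmetric *Goh matrix* $G$ by

$$h_j:=pf_j,\qquad g_j:=p[F_0,F_j],\qquad G_{jl}:=p[F_l,F_j].$$

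They are continuous on $\bar J$, and

$$\dot h=g+G\hat u,\qquad B_t(u,u')=(u'-u)^T\big(g(t)+G(t)u\big).\tag{3.9}$$

LEMMA 2. *If $U$ is closed and $\hat u$ is locally Lipschitz on an open set $O\subset J$, then*

$$\int_O|\dot h^T\dot{\hat u}|\,dt\leqslant\operatorname{Br}_J(p).$$

*Proof.* We have $O\subset E$, and $\dot h$ is continuous on $O$. By (3.9),

$$B_s(\hat u(s),\hat u(t))=\dot h(s)^T(\hat u(t)-\hat u(s)).$$

On any finite union of compact subintervals of $O$, the sums of the absolute values of these terms converge to the integral as the mesh tends to zero. □

THEOREM 3.2. *Let the system be control-affine, let $U$ be the closed unit ball, and let $t_0\in\bar J$. Suppose that $h(t_0)\neq0$, or that the equation*

$$g(t_0)+G(t_0)u=0\tag{3.10}$$

*has at most one solution in $U$. The latter holds, in particular, if $G(t_0)$ is invertible. Then $\hat u|_J$ has essential one-sided limits at $t_0$. If $h(t_0)=0$ and* (3.10) *has a solution $u_0\in U$, these limits equal $u_0$.*

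The borderline case mentioned in the introduction is $|u_0|=1$. No assumption is made about the set of zeros of $h$.

*Proof.* We treat the right limit; the left one is analogous. On $O:=\{t\in J\mid h(t)\neq0\}$, condition (2.4) gives $\hat u=-h/|h|$. So we may assume that $h(t_0)=0$. For $|u|=1$, set

$$\Gamma(t,u):=\big|(I-uu^T)(g(t)+G(t)u)\big|,\qquad Z(t):=\{u\mid|u|=1,\ \Gamma(t,u)=0\}.$$

On $O$ we have $\dot{\hat u}=-(I-\hat u\hat u^T)\dot h/|h|$. Lemma 2 and Theorem 3.1 therefore yield

$$\int_O\Gamma(t,\hat u(t))\,|\dot{\hat u}(t)|\,dt<\infty.\tag{3.11}$$

We claim that if $\tau$ is the left endpoint of a component of $O$ and $h(\tau)=0$, then

$$\operatorname{Cl}^+(\tau)\subset Z(\tau).\tag{3.12}$$

Suppose that $u^*\in\operatorname{Cl}^+(\tau)\setminus Z(\tau)$. Near $(\tau,u^*)$, the function $\Gamma$ is bounded below by a positive constant. By (3.11), $\hat u$ cannot cross a small annulus around $u^*$ infinitely often as $t\downarrow\tau$. Hence $\hat u(t)\to u^*$, and

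$$\frac{h(t)}{t-\tau}\to g(\tau)+G(\tau)u^*.$$

Since $(I-\hat u\hat u^T)h=0$, we get $u^*\in Z(\tau)$. This contradiction proves (3.12).

Below, $g$ and $G$ without an argument are evaluated at $t_0$. Each $u\in Z(t_0)$ satisfies $g+Gu=\alpha u$ for some real $\alpha$.

Suppose first that (3.10) has no solution in $U$. Separating $0$ from the compact convex set $g+GU$, we see that some linear function of $h$ is strictly increasing near $t_0$. Thus $t_0$ is the left endpoint of a component of $O$. For $u\in Z(t_0)$ we have $\alpha\neq0$ and

$$u=(\alpha I-G)^{-1}g,\qquad 1=|u|^2=g^T(\alpha^2I+G^TG)^{-1}g.$$

The last expression is strictly decreasing in $\alpha^2$, so $Z(t_0)$ has at most two points. The set $\operatorname{Cl}^+(t_0)$ is connected, because $\hat u$ is continuous on $O$. By (3.12), it is a singleton.

Suppose next that $u_0$ is the only solution of (3.10) in $U$. For $u\in Z(t_0)$ we have $G(u-u_0)=\alpha u$. Skew-symmetry gives $\alpha(1-u^Tu_0)=0$, and either factor being zero implies $u=u_0$. Thus $Z(t_0)\subset\{u_0\}$.

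Fix $\varepsilon>0$. By compactness there are $c,\delta>0$ such that, for $t\in[t_0,t_0+\delta]$ and $u\in U$ with $|u-u_0|\geqslant\varepsilon$,

$$g(t)+G(t)u\neq0,\qquad\text{and}\qquad\Gamma(t,u)\geqslant c\ \text{ if }|u|=1.$$

Decrease $\delta$ until the integral (3.11) over $O\cap(t_0,t_0+\delta)$ is less than $c\varepsilon$.

At almost every zero of $h$ in $(t_0,t_0+\delta)$ we have $\dot h=0$, and hence $|\hat u-u_0|<\varepsilon$. On each component of $O\cap(t_0,t_0+\delta)$, the cluster values at the left endpoint lie within $\varepsilon$ of $u_0$, by (3.12). Reaching the distance $2\varepsilon$ would contribute at least $c\varepsilon$ to the integral. Therefore $|\hat u-u_0|\leqslant2\varepsilon$ almost everywhere on $(t_0,t_0+\delta)$. □

COROLLARY 3.3. *Let $f_0,\dots,f_m$ be $C^2$ vector fields on $\mathbb R^n$. Assume that the matrix $\big(p[f_j,f_l](x)\big)_{j,l=1}^m$ is invertible whenever $p\neq0$ annihilates $f_1(x),\dots,f_m(x)$. Consider the minimum time problem between two points, with controls in the unit ball and no state constraint. Then every optimal control agrees almost everywhere with a function that has one-sided limits everywhere.*

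The assumption holds, for example, if $f_1,\dots,f_m$ form a frame of a contact distribution. The drift $f_0$ is unrestricted.

*Proof.* Rescale time to $[0,1]$ and adjoin the duration $T>0$ as a constant state, with cost $T(1)$. Suppose that the $x$-part of the costate vanishes at some point. Then it vanishes identically, so the $T$-part is constant, with values $0$ at $t=0$ and $\lambda$ at $t=1$. This forces the multiplier to be zero, which is excluded. Hence $G(t)$ is invertible whenever $h(t)=0$, and Theorem 3.2 applies at every $t\in[0,1]$. □

The estimate also applies uniformly to regularized problems.

COROLLARY 3.4. *Let $U$ be compact and convex. Let $f_0,\dots,f_m$ be $C^2$ and bounded together with their first and second derivatives, and let $\ell$ be $C^2$ with bounded gradient. Consider the problem of minimizing*

$$\ell(x(1))+\frac\alpha2\int_0^1|u|^2dt,\qquad0<\alpha\leqslant1,$$

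*for the control-affine system, with $x(0)$ given and no other endpoint or state constraints. There is a constant $C$, independent of $\alpha$, such that every strong local minimum satisfies*

$$\|\dot{\hat u}\|_{L^2}\leqslant C\alpha^{-1/2}.$$

*Proof.* Adjoin the running cost as a state. This changes no bracket, so (3.9) and Lemma 2 remain valid. We may take $\lambda=1$, and then $M$ and $\sup|p|$ are bounded independently of $\alpha$.

By (2.4), $\hat u$ is the projection of $-h/\alpha$ onto $U$. Hence $\hat u$ is Lipschitz, and firm nonexpansiveness of the projection gives $\alpha|\dot{\hat u}|^2\leqslant-\dot h^T\dot{\hat u}$ almost everywhere. Apply Lemma 2 and (3.1). □

The Lipschitz bound supplied by the projection formula alone is only $C\alpha^{-1}$.

## 4. Examples

In this section $\mathbb R^2$ is identified with $\mathbb C$. We write $y\cdot u:=\operatorname{Re}(\bar yu)$ and $y\wedge u:=\operatorname{Im}(\bar yu)$.

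EXAMPLE 4.1. *The conclusions of Theorems 3.1 and 3.2 do not follow from the maximum principle, even for $C^\infty$ data.*

For $\varepsilon>0$, define $\sigma=\sigma(t)$ by $t=\sigma^3/3+\varepsilon^2\sigma$, and put

$$h_\varepsilon:=-\varepsilon(\sigma+i\varepsilon)^2,\qquad u_\varepsilon:=\frac{\sigma+i\varepsilon}{\sigma-i\varepsilon}.$$

Then $u_\varepsilon=-h_\varepsilon/|h_\varepsilon|$ and $\dot h_\varepsilon-iu_\varepsilon=-i$. As $\varepsilon\to0$, the pair $(h_\varepsilon,u_\varepsilon)$ tends to $(0,1)$ in $C^\infty$ on $1\leqslant|t|\leqslant3$. On $|t|\leqslant1$, the function $u_\varepsilon$ runs through the unit circle, except for a shrinking arc around $1$.

Take smooth cutoff functions $\chi_1,\chi_2$ with values in $[0,1]$, such that $\chi_j=1$ on $[-j,j]$ and $\chi_j$ has support in $(-j-1,j+1)$. Set

$$h:=\chi_1h_\varepsilon,\qquad\hat u:=1+\chi_2(u_\varepsilon-1),\qquad g:=\dot h-i\hat u.$$

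Then $|\hat u|\leqslant1$, and $\hat u=-h/|h|$ wherever $h\neq0$. The function $g+i$ has support in $(-3,3)$ and tends to zero in $C^\infty$ as $\varepsilon\to0$.

For each $j\geqslant1$, map $[-3,3]$ affinely onto $[2^{-j},2^{1-j}]$, and multiply $h$ by the same scale factor. Choose $\varepsilon=\varepsilon_j\leqslant1/j$ so small that the rescaled $g+i$ has $C^j$ norm at most $2^{-j}$. Joining these pieces gives a $C^\infty$ function $g$ with $g(0)=-i$, and a Lipschitz function $h$ with $\dot h=g+i\hat u$ and $h(0)=h(1)=0$.

Now consider the system

$$\dot y=u,\qquad\dot a=\tfrac12\,y\wedge u-g(t)\cdot y,\qquad|u|\leqslant1,\qquad y(0)=0,\ a(0)=0.$$

Let $\hat y$ correspond to $\hat u$, and minimize $a(1)-\frac12(i\hat y(1))\cdot y(1)$. Up to a positive factor, $\hat u$ has exactly one nonzero multiplier. It has $p_a=1$ and switching vector $h$, and its Goh matrix is the rotation by $\pi/2$.

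At $t_0=0$, equation (3.10) has the single solution $u_0=1$. Yet $\operatorname{Cl}^+(0)$ contains the unit circle, and $B_0(-1,i)=-2$. So this extremal has no right limit at $0$, and its bracket variation is infinite. In particular, it is not a strong local minimum.

EXAMPLE 4.2. *The factor $n$ in* (3.1) *is of the right order.*

Let $q\geqslant1$, $n=2q+1$ and $\rho:=2/(\pi q)$. Minimize $-a(1)$ for the system

$$\dot y_j=u_j\in\mathbb C\quad(j\leqslant q),\qquad\dot a=\sum_jy_j\wedge u_j,\qquad\sum_j|u_j|\leqslant1,$$

subject to $a(0)=0$, $y_j(0)=\rho e^{-i\pi/4}$ and $y_j(1)=\rho e^{i\pi/4}$. Let $\hat y_1,\dots,\hat y_q$ traverse, one after another and with unit speed, the quarter circle centered at $0$ that joins these two points. We may take $M=2$.

Write $y=\xi+i\eta$. In the strip $|\eta|<\rho$, the form

$$\vartheta:=2\big(-\eta\,d\xi+\sqrt{\rho^2-\eta^2}\,d\eta\big)$$

has norm $2\rho$ and differs from $y\wedge dy$ by an exact form. Along the quarter circle it equals $2\rho$ times arclength. Hence the process is a strong local minimum.

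For any multiplier, $p_a=-\lambda$, and the switching vectors $h_j=p_{y_j}-\lambda i\hat y_j$ have the form $c_j-2\lambda i\hat y_j$ with constant $c_j$. While $\hat y_j$ moves, (2.4) forces $h_j$ to be parallel to $i\hat y_j$. So $c_j=0$ and

$$|p|^2=\lambda^2(1+q\rho^2)\leqslant2\lambda^2.$$

In particular, $\lambda>0$ for every nonzero multiplier. Since $B_t(u,u')=-2\lambda\sum_ju_j\wedge u_j'$, each quarter circle contributes $\pi\lambda$ to the bracket variation. Thus

$$\operatorname{Br}_{(0,1)}(p)\geqslant\pi q\lambda\geqslant(n-1)\sup|p|.$$

The last two examples show why Theorem 3.1 is confined to free arcs.

EXAMPLE 4.3. *On boundary arcs there is no bound of the form* (3.1), *even if $S$ is a half-line.*

Let $N\geqslant1$, $\rho:=1/(2\pi N)$, $c:=\rho^2(1-2\rho)$ and $\psi(s):=s+c/s$. Minimize $\psi(\sqrt{r(1)})-a(1)$ subject to

$$\dot y=u,\quad\dot a=y\wedge u,\quad\dot r=0,\quad|u|\leqslant1,\quad|y|^2-r\leqslant0,$$

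and $a(0)=\operatorname{Im}y(0)=\operatorname{Im}y(1)=0$. Take $\hat y=\rho e^{it/\rho}$ and $\hat r=\rho^2$. Here $n=4$ and $M=2$ for all $N$.

Along a nearby admissible process, the argument $\phi$ of $y$ increases by $2\pi N$. Since $\psi$ is positive and increasing near $\rho$,

$$\dot a+c\dot\phi=\psi(|y|)\,|y|\dot\phi\leqslant\psi(\sqrt r),$$

with equality along the reference process. Integration shows that this process is a strong local minimum.

Consider any multiplier. Since $\hat\ell_{r(1)}=1$, conditions (2.1)–(2.3) give

$$p_a=-\lambda,\qquad\mu\geqslant0,\qquad\mu([0,1])=\lambda,\qquad0\leqslant p_r\leqslant\lambda,\qquad|p_y(t)-p_y(1)|\leqslant4\rho\lambda.$$

By (2.4), $(p_y-\lambda i\hat y)\cdot\hat u\leqslant0$ almost everywhere. As $\hat u$ takes all directions, $|p_y(1)|\leqslant5\rho\lambda$. Hence $|p|\leqslant3\lambda$, and $\lambda>0$ for every nonzero multiplier. On the other hand, $B_t(u,u')=-2\lambda\,u\wedge u'$, so $\operatorname{Br}_{(0,1)}(p)\geqslant4\pi N\lambda$.

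EXAMPLE 4.4. *On boundary arcs the bracket variation can be infinite for every nonzero multiplier.*

Minimize $3r(1)-a(1)$ subject to

$$\dot y=u,\quad\dot a=y\wedge u,\quad\dot r=-1,\quad|u|\leqslant\sqrt2,\quad y(0)=1,\quad a(0)=0,$$

and to the constraint that $(y,r)$ lie in the cone $S=\{|y|\leqslant r\}$. The spiral $\hat y=(1-t)^{1-i}$, with $\hat r=1-t$, is admissible and has cost $-1/2$.

For any admissible process, $y\wedge u-y\cdot u\leqslant2r$. With $\varepsilon:=r(1)\geqslant0$, integration gives $a(1)\leqslant\frac12+2\varepsilon+\frac12\varepsilon^2$. The cost is thus at least $-\frac12+\varepsilon-\frac12\varepsilon^2$, so the spiral is a strong local minimum.

Every normal vector $(\zeta_y,\zeta_r)$ to $S$ satisfies $|\zeta_y|\leqslant-\zeta_r$, and (2.2) gives $\mu_r([0,1])=-3\lambda$. If $\lambda=0$, then $\mu=0$, $p=0$ and $\beta=0$. Hence every nonzero multiplier has $\lambda>0$ and $B_t(u,u')=-2\lambda\,u\wedge u'$. The control has constant modulus and makes infinitely many turns as $t\uparrow1$. Therefore $\operatorname{Br}_{(0,1)}(p)=\infty$.
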